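\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{proposition}{\sc Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hq}{\hat q}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Reciprocity and the Atomic Structure of Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jackson and Storms define a network's `atoms' as the groups of people who act alike in all equilibria of a threshold coordination game. We ask how the atoms depend on whether friendships are returned. Let each of $n$ people name $d$ friends at random, where $(\log n)^2\ll d\le n^{1/4}$, and require $M$ disjoint pairs of people to name each other. For every fixed threshold $q\in(0,1)$ there is a sharp transition at $M=c(q)\,d^{3/2}$, where $c(q)$ is explicit and $c(1/2)=\sqrt{\pi/2}$. With probability tending to one, the whole society is one atom below the transition, and every person is a separate atom above it. The critical number of pairs depends on $n$ only through $d$. The equilibria responsible for the splitting do not survive a change of one friend in the threshold. We also show that in directed block models where friends are named independently, the equilibria at a generic threshold are unions of blocks even when no robustness is imposed.

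\medskip
\textsc{JEL Classification Codes:} C72, D85, Z13

\textsc{Keywords:} Social Networks, Directed Networks, Reciprocity, Coordination, Conventions, Atoms, Random Graphs
\end{abstract}

\section{Introduction}

Influence need not run both ways. A student can follow a classmate who pays her no attention, and a farmer can copy a neighbor who never copies him. Network data often record this, since they are collected by asking each person to name some friends. How much does it matter for behavior whether those nominations are returned?

We study this question using the behavioral communities of \citet{js}. Each person adopts a behavior if and only if at least a fraction $q$ of her friends do. An equilibrium is called a convention, and two people are in the same atom if no convention separates them. Jackson and Storms work with undirected networks, and note that their definitions carry over to directed ones. They show that the atoms of a large random network do not cut across its underlying blocks, provided one counts only conventions that are robust to an interval of thresholds. In particular, a network with no blocks is a single robust atom, as a null model should be. Without robustness this can fail, since undirected random networks can sustain conventions that arise purely by chance.

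Our first result is that such chance conventions disappear when people name their friends independently of one another. In a directed block model with degrees well above $(\log n)^2$, and for all but finitely many thresholds, every convention is a union of blocks with probability tending to one.

Our main result shows that very little reciprocity overturns this, and determines how much is needed when there is one block. Suppose that each of $n$ people names $d$ others at random, with $(\log n)^2\ll d\le n^{1/4}$, and that people follow the majority of their friends. Pick $M$ disjoint pairs of people, without looking at the network, and redirect at most one link of each of these people so that partners name each other. If $M$ is one percent below
\[
\sqrt{\pi/2}\;d^{3/2},
\]
then with probability tending to one the only conventions are the two unanimous ones, and there is one atom. If $M$ is one percent above that number, then with probability tending to one there are $n$ atoms. The same holds at every other threshold, with a different constant.

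This is a small change to the network. If $d$ is about $(\log n)^3$, then redirecting on the order of $(\log n)^{4.5}$ links creates conventions that separate every two people in the society, almost none of whom is adjacent to a redirected link. The change is also small next to the roughly $d^2/2$ mutual friendships that occur by chance anyway.

\paragraph{The Related Literature.}

The game is that of \citet{morris}. \citet{arditti} give deterministic conditions under which a directed network has only unanimous equilibria. In undirected graphs, non-unanimous equilibria of the majority game are known as internal or friendly partitions. They exist in almost all regular graphs of a fixed even degree \citep{linial} and in the random graph $G(n,1/2)$ \citep[following][]{minzer,ferber}. \citet{dallasta} studies the number of equilibria on undirected random graphs by methods from statistical physics. These random-graph results concern fully reciprocated links, and the existence or number of equilibria rather than the atoms.

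The closest precedent is \citet{gutfreund}, who compute the \emph{expected} number of fixed points of a spin glass with mean-zero couplings. It is one if the two couplings between each pair of spins are independent, and exponentially large if they have a fixed positive correlation. \citet{rinott} find a similar effect of payoff correlation on the number of pure equilibria of a random game. So the idea that reciprocity multiplies equilibria is not new. To our knowledge, the critical amount of reciprocity in a network has not been located before, nor has it been shown that a typical network passes there from one atom to singletons.

Our proofs borrow two devices. Counting fixed points through a self-consistent product measure, and tracking the overlap of two configurations, are standard for random Boolean networks \citep{derrida,samuelsson}. Revealing constraints one at a time, while a second moment controls the overlaps of the remaining solutions, is adapted from work on the symmetric perceptron \citep{perkins,altschuler,sah}.

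\section{A Model}

\subsection{Directed Networks}

The set of agents is $N=\{1,\ldots,n\}$. A directed network $g$ assigns to each agent $i$ a nonempty set $N_i(g)\subset N\setminus\{i\}$ of friends whom $i$ \emph{names}. A pair $\{i,j\}$ is \emph{mutual} if each names the other.

\subsection{Conventions and Atoms}

Fix a threshold $q\in(0,1)$. A set $S\subset N$ is a \emph{convention} if, for every $i$,
\[
i\in S\quad\Longleftrightarrow\quad |N_i(g)\cap S|\ge q\,|N_i(g)|.
\]
The \emph{trivial} conventions are $\emptyset$ and $N$. Two agents are in the same \emph{atom} if every convention contains both or neither, and $A(q,g)$ is the partition into atoms. A convention is \emph{robust} for an interval $Q$ if it is a convention at each threshold in $Q$. The robust conventions generate a partition $A(Q,g)$ in the same way.

Limits are taken as $n\to\infty$ with $q$ fixed, and ``with high probability'' means with probability tending to one.

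\section{Atoms and Blocks When Friends Are Named Independently}

In a \emph{directed block model}, $N$ is divided into a fixed number of blocks, each containing a share of the agents that is bounded away from zero. Each agent in block $b$ names a uniformly random set of $d_{bb'}(n)$ other agents in block $b'$, and all these choices are independent. Let $d_b=\sum_{b'}d_{bb'}$. We assume that
\[
d_b/(\log n)^2\to\infty,\qquad d_b/n\to0,\qquad d_{bb'}/d_b\to\alpha_{bb'},\qquad \alpha_{bb}>0 .
\]
For a set $J$ of blocks let $\alpha_b(J)=\sum_{b'\in J}\alpha_{bb'}$. A threshold is \emph{generic} if it is none of the finitely many numbers $\alpha_b(J)$.

\begin{theorem}\label{blocks}
Consider a directed block model and a generic threshold $q$. With high probability, the conventions are exactly the unions of those sets $J$ of blocks that satisfy $J=\{b:\alpha_b(J)>q\}$. In particular, every atom is then a union of blocks.
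\end{theorem}

The reason is that nobody names herself. When a block is divided, an adopter draws her friends from a pool that contains one adopter fewer than the pool of a non-adopter. This works slightly against every agent's assigned action. Compounded over the block, it makes a convention unlikely.

\section{How Reciprocity Splits an Atom}

\subsection{Random Networks with Mutual Pairs}

From now on there is a single block, and every agent names exactly $d=d(n)$ friends, where
\begin{equation}\label{range}
d/(\log n)^2\to\infty\qquad\text{and}\qquad d\le n^{1/4}.
\end{equation}
Designate $M=M(n)\le n/2$ disjoint pairs of agents. Let $g^{n,M}$ be uniformly distributed over the networks in which all designated pairs are mutual. Thus an unpaired agent names $d$ others at random, a paired agent names her partner and $d-1$ others at random, and agents choose independently.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $z=\Phi^{-1}(q)$. Define
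\[
\kappa=\frac{\varphi(z)}{\sqrt{q(1-q)\,d}},\qquad\qquad
M^*=\frac{d}{\kappa}=\frac{\sqrt{q(1-q)}}{\varphi(z)}\;d^{3/2}.
\]

\subsection{The Transition from One Atom to Singletons}

\begin{theorem}\label{main}
Fix $q\in(0,1)$ and $\varepsilon>0$, and assume \eqref{range}.
\begin{itemize}
\item If $M\le(1-\varepsilon)M^*$, then with high probability $g^{n,M}$ has only the trivial conventions, and so $N$ is a single atom.
\item If $(1+\varepsilon)M^*\le M\le n/2$, then with high probability every atom of $g^{n,M}$ is a single agent, and the number of conventions is
\[
\exp\big((1+o(1))\,\kappa^2(M-M^*)\big).
\]
Moreover, if $k=o(\sqrt d/\log n)$, then with high probability every assignment of actions to every set of $k$ agents extends to a convention.
\end{itemize}
\end{theorem}

The formula for $M^*$ comes from the expected number of conventions. A nontrivial convention must have about $qn$ adopters. At that level, $\kappa$ is the chance that an agent's other friends are so evenly divided that one given friend decides her action. Now consider a designated pair, holding everyone else fixed. Usually the pair has exactly one equilibrium. With probability $\kappa^2$ each partner decides the other's action, and then it has two. Each pair therefore multiplies the expected number of conventions by $1+\kappa^2$. Against this, the effect behind Theorem \ref{blocks} costs a factor of $1-\kappa d/n$ per agent. The product is about $\exp(M\kappa^2-d\kappa)$, which crosses one at $M^*$.

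A large expectation does not imply that a typical network has any nontrivial convention, let alone one for each pair of agents to be separated. Most of the proof deals with this. We reveal the agents' friends one agent at a time, and follow the action profiles that remain candidates to be conventions. As long as there are many candidates, two of them are typically almost uncorrelated. As long as that is so, the next agent eliminates a predictable share of them. Together these facts keep the number of candidates near its mean until the end, with a failure probability small enough to sum over all pairs of agents.

\subsection{A Tendency to Reciprocate}

The pairs need not be designated in advance. Following \citet{holland}, one can instead weight networks by their number of mutual pairs, $\mathrm{mut}(g)$. For $h=h(n)\ge0$, draw a network in which everyone names $d$ friends with probability proportional to $(1+h)^{\mathrm{mut}(g)}$. The case $h=0$ is independent naming. Let $h^*=2M^*/d^2$, which equals $\sqrt{2\pi/d}$ when $q=1/2$.

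\begin{corollary}\label{tilt}
Fix $q\in(0,1)$ and $\varepsilon>0$, and assume \eqref{range} and $hd^2=o(\sqrt n)$. With high probability there is one atom if $h\le(1-\varepsilon)h^*$, and there are $n$ atoms if $h\ge(1+\varepsilon)h^*$.
\end{corollary}

The condition on $hd^2$ holds whenever $h=O(h^*)$. Since $h^*\to0$, a vanishing tendency to reciprocate is enough to split the null model completely.

\subsection{Robust Conventions}

The conventions in Theorem \ref{main} persist over the interval of thresholds that call for the same number of adopting friends. They do not persist if one more friend is required.

\begin{proposition}\label{robust}
Fix $q\in(0,1)$, assume \eqref{range}, and let $Q=[q,q+1/d]$. For any $M\le n/2$, with high probability $A(Q,g^{n,M})=\{N\}$.
\end{proposition}

Above the transition, therefore, the same network has the finest possible atomic structure at an exact threshold and the coarsest possible one under this much robustness. This gives a further reason to use robust conventions in applications: exact atoms can hinge on a vanishing fraction of the links.

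\section{Concluding Remarks}

In the random networks studied here, independent naming lies just on the one-atom side of a sharp transition. Our proof above the transition uses the facts that the designated pairs are disjoint and that everyone names the same number of friends. We have not treated unequal degrees, several blocks with reciprocity, or networks in which a positive fraction of links is returned. Three other questions remain open: what the atoms look like when $M/M^*\to1$, what happens when $d$ is bounded, and whether the nontrivial conventions can be found efficiently.

\section*{Appendix}
\subsection*{Proofs}

We identify a set of adopters with its indicator $x\in\{0,1\}^N$, and write $|x|$ for its size. Let $B_i(x)\in\{0,1\}$ be agent $i$'s best response to $x$, and put
\[
E_i(x)=\{B_i(x)=x_i\},\qquad w_i(x)=\Pr(E_i(x)),\qquad w(x)=\prod_i w_i(x).
\]
Agents choose independently, so $w(x)$ is the probability that $x$ is a convention. The letters $c,C$ denote positive constants that can change from line to line, and inequalities are asserted for large $n$. We use four known facts.

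\begin{enumerate}
\item[(F1)] A hypergeometric variable with $d$ draws is distributed as a sum of $d$ independent Bernoulli variables. If $X$ is a sum of independent Bernoulli variables with mean $m$ and variance $v>0$, and $u=(k-m)/\sqrt v$ for an integer $k$, then both $|\Pr(X\le k)-\Phi(u)|$ and $|\sqrt v\Pr(X=k)-\varphi(u)|$ are at most $C/\sqrt v$, for an absolute constant $C$ \citep[see][]{pitman}.
\item[(F2)] A sum of $k$ independent variables, each at most $b$ in absolute value, differs from its mean by $a$ or more with probability at most $2\exp(-a^2/(2kb^2))$ \citep{hoeffding}.
\item[(F3)] If integer-valued variables $X_n$ have log-concave distributions, means $m_n$ and variances $v_n\to\infty$, and are asymptotically normal, then $\sqrt{v_n}\Pr(X_n=k)-\varphi((k-m_n)/\sqrt{v_n})\to0$ uniformly in $k$ \citep{bender}.
\item[(F4)] A martingale whose increments are at most $b$ in absolute value, and whose conditional variances sum to at most $v$, falls by $a$ or more with probability at most $\exp(-a^2/(2v+2ab))$ \citep{freedman}.
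\end{enumerate}

\noindent{\bf Proof of Theorem \ref{blocks}:}
Let $d=\min_b d_b$, and choose $\delta>0$ with $|\alpha_b(J)-q|>2\delta$ for all $b$ and $J$.

First consider profiles $x$ in which the adopting share of every block is within $\delta$ of $0$ or $1$. Let $J$ be the set of blocks with share near $1$, and let $x^J$ be the profile in which block $b$ adopts if and only if $\alpha_b(J)>q$. By (F1) and (F2), $\Pr(B_i(x)\ne x^J_i)\le e^{-cd}$. So $w(x)\le e^{-cdk}$ if $x$ differs from $x^J$ in $k$ places. Summing over $J$ and $k\ge1$ gives at most $C\sum_{k\ge1}(ne^{-cd})^k\to0$. The profiles with $x=x^J$ are those listed in the theorem, and each is a convention with probability at least $1-ne^{-cd}$.

Next fix the number $s_b$ of adopters in each block $b$, which has size $n_b$, and suppose that some $s_b/n_b$ lies in $[\delta,1-\delta]$. For $i$ in block $b$, the value $w_i(x)=w_b(x_i)$ depends only on $x_i$. The expected number of conventions with these counts is
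\[
\prod_b\binom{n_b}{s_b}w_b(1)^{s_b}w_b(0)^{n_b-s_b}.
\]
In a divided block, the pools of an adopter and a non-adopter differ in the action of one agent. Hence
\[
w_b(0)+w_b(1)=1-\frac{d_{bb}}{n_b-1}\,\kappa_b,
\]
where $\kappa_b$ is the probability, given that this agent is named, that exactly $\lceil qd_b\rceil-1$ of the other friends adopt. By the binomial theorem every factor in the product is at most one.

Take a block with $s_b/n_b\in[\delta,1-\delta]$. If $w_b(0)$ or $w_b(1)$ is below $4^{-1/\delta}$, its factor is at most $2^{-n_b}$. Otherwise Chebyshev's inequality puts $\lceil qd_b\rceil$ within $O(\sqrt{d_b})$ of the mean number of adopting friends. That number has variance of order $d_b$, since $\alpha_{bb}>0$. So $\kappa_b\ge c/\sqrt{d_b}$ by (F1), and the factor is at most $e^{-c\sqrt d}$. There are polynomially many vectors $(s_b)$ and $\log n=o(\sqrt d)$, so the total tends to zero.\eproof

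\noindent{\bf Proof of Theorem \ref{main}:}
The proof has six lemmas. The first two give the first part of the theorem. Let
\[
t=\lceil qd\rceil,\qquad p=d/n,\qquad \ell=M\kappa^2-d\kappa=\kappa^2(M-M^*).
\]
We often replace an agent's random friends by \emph{independent draws}, uniform on $N$. This changes any probability concerning that agent by $O(d^2/n)$. By \eqref{range}, $d^2/n\le\min(d^{-2},n^{-1/2})$.

A \emph{unit} $U$ is an unpaired agent or a designated pair. Fix $s$ with $\hq=s/n\in[q/2,(1+q)/2]$. When $|x|=s$, the weight $\prod_{i\in U}w_i(x)$ depends only on the restriction $x_U$. The \emph{mass} $W_U$ is the sum of this weight over the two or four values of $x_U$. Let $\Lambda_s=\prod_UW_U$. Let $\nu_s$ be the distribution on $\{0,1\}^N$ under which units are independent and $x_U$ has probability proportional to its weight. Then
\begin{equation}\label{product}
w(x)=\Lambda_s\,\nu_s(x)\qquad\text{whenever }|x|=s.
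\end{equation}
Define
\[
a_s=\Pr(\mathrm{Bin}(d,\hq)\ge t),\qquad \kappa_s=\Pr(\mathrm{Bin}(d-1,\hq)=t-1).
\]
By (F1), $\kappa_s=O(d^{-1/2})$, and so $\Pr(B_i(x)=1)=a_s+O(d^{-1/2})$ for every $i$. On each unit, $\nu_s$ is therefore within $O(d^{-1/2})$ of independent Bernoulli$(a_s)$ actions.

\begin{lemma}\label{mass}
An unpaired agent has mass $1-p\kappa_s+O(1/n)$, and a pair has mass $1+\kappa_s^2+O(d^{-2})$. Hence $\log\Lambda_s=M\kappa_s^2-d\kappa_s+O(1+M/d^2)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{mass}:}
Choose a uniformly random $d$-subset of all of $N$, and let $B$ indicate that it contains at least $t$ adopters. For each $a\in\{0,1\}$, decompose $\Pr(B=a)$ according to whether the subset contains a given agent with action $a$, which happens with probability $p$. If it does not, it is distributed as the friends of an unpaired agent with action $a$. Summing over $a$, with $X\sim\mathrm{Bin}(d-1,\hq)$,
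\[
1=(1-p)W_U+p\Big(\sum_a\Pr\big(\one\{X+a\ge t\}=a\big)+O(d^2/n)\Big).
\]
The number of solutions $a$ of $\one\{X+a\ge t\}=a$ is $1+\one\{X=t-1\}$. So the sum equals $1+\kappa_s$, which gives the first claim.

For a pair $\{i,j\}$ use independent draws, and let $X_i,X_j$ count the adopters among the other friends of $i$ and of $j$. The mass is then the expected number of solutions of
\[
x_i=\one\{X_i+x_j\ge t\},\qquad x_j=\one\{X_j+x_i\ge t\}.
\]
The number of solutions is $1+\one\{X_i=X_j=t-1\}$, which has mean $1+\kappa_s^2$.\eproof

\begin{lemma}\label{first}
The expected number of nontrivial conventions is at most
\[
o(1)+\exp\big(\ell+o(M/d+\sqrt d)\big).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{first}:}
Fix a small $\delta>0$, and divide the sizes $0<s<n$ into three classes.

(a) $|\hq-q|\ge\delta$. If $\hq\le q-\delta$, each adopter has $w_i(x)\le e^{-cd}$ by (F1) and (F2). If $\hq\ge q+\delta$, the same holds for each non-adopter. These sizes contribute at most $2\sum_{k\ge1}(ne^{-cd})^k=o(1)$.

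(b) $|\hq-q|<\delta$ and $|a_s-q|>2\delta$. The mean of $|x|$ under $\nu_s$ is $n(a_s+o(1))$, so $\nu_s(|x|=s)\le e^{-cn}$ by (F2). Since $\Lambda_s=e^{o(n)}$, these sizes contribute $o(1)$.

(c) $|\hq-q|<\delta$ and $|a_s-q|\le2\delta$. Let $u=(t-d\hq)/\sqrt{d\hq(1-\hq)}$. By (F1), $a_s=\Phi(-u)+o(1)$ and $\kappa_s\sqrt{d\hq(1-\hq)}=\varphi(u)+o(1)$. Thus $\kappa_s=(1+O(\delta)+o(1))\kappa$. Each such size contributes at most $\Lambda_s$.

Now apply Lemma \ref{mass}, use $\log n=o(\sqrt d)$, and let $\delta\to0$.\eproof

If $M\le(1-\varepsilon)M^*$, then $M/d=O(\sqrt d)$ and $\ell\le-c\varepsilon\sqrt d$. Lemma \ref{first} and Markov's inequality prove the first part of the theorem.

\emph{For the rest of the proof, $M\ge(1+\varepsilon)M^*$.} Then $\ell$ is of the same order as $M/d$, and $c\varepsilon\sqrt d\le\ell\le Cn/d$. In particular, $\log n=o(\ell)$. The constants $c,C$ depend only on $q$.

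\begin{lemma}\label{size}
There is a size $s$ with the following properties. Both $\hq$ and $a_s$ equal $q+O(d^{-1/2})$, and $\kappa_s=(1+o(1))\kappa$. The numbers $e_i=\nu_s(x_i=1)-\hq$ satisfy $\sum_ie_i^2=O(M/d)$. If $\Omega'$ is the set of profiles of size $s$ in which $k=o(\sqrt d)$ given agents take given actions, then $w(\Omega')=\sum_{x\in\Omega'}w(x)=e^{\ell+o(\ell)}$, uniformly in the agents and the actions.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{size}:}
The mean of $|x|$ under $\nu_s$ is $\bar m(s)=n(a_s+O(d^{-1/2}))$. It is below $s$ at the lower end of the range of $s$, and above $s$ at the upper end. Comparison with independent draws shows that raising $s$ by one changes each unit's weights by $O(d^2/n)$, and so changes $\bar m(s)$ by $O(\sqrt n)$. Hence some $s$ has $\bar m(s)-s=O(\sqrt n)$.

For this $s$, $a_s=\hq+O(d^{-1/2})$ is bounded away from $0$ and $1$. Chebyshev's inequality gives $t-d\hq=O(\sqrt d)$, and the claims about $\hq$, $a_s$ and $\kappa_s$ follow, the last from (F1). Every $e_i$ is $O(d^{-1/2})$, which proves the bound on $\sum_i e_i^2$ when $M\ge n/4$. When $M<n/4$, use $\sum_ie_i=O(\sqrt n)$. The common value of $e_i$ on unpaired agents is then $O(n^{-1/2}+M/(n\sqrt d))$, and the bound follows again.

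For the last claim, extend the given actions to all the units that they meet. This pattern has $\nu_s$-probability at least $c^k$. The other units must supply a number of adopters that is within $O(\sqrt n)$ of its mean. The count on each unit is log-concave, because on a pair it is close to $\mathrm{Bin}(2,q)$. The total is therefore log-concave and asymptotically normal, with variance of order $n$. By (F3) it takes the required value with probability at least $c/\sqrt n$. Apply \eqref{product} and Lemma \ref{mass}.\eproof

Fix this $s$, and let $\Omega=\{x:|x|=s\}$. On $\Omega$ every $w_i(x)$ lies in $[c,1-c]$. Let $\xi_i(x)=(x_i-\hq)/\sqrt{\hq(1-\hq)}$. For $x,y\in\Omega$ define the \emph{overlap} $\rho$ and the quantities $\chi_i$ by
\[
\rho(x,y)=\frac1n\sum_i\xi_i(x)\xi_i(y),\qquad
\chi_i(x,y)=\frac{\Pr(E_i(x)\cap E_i(y))}{w_i(x)w_i(y)}-1.
\]
For $T\subset N$ let
\[
\omega_T(x,y)=\prod_{i\in T}\Pr(E_i(x)\cap E_i(y))\prod_{i\notin T}w_i(x)w_i(y).
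\]
Let $R\subset N\setminus T$ be a nonempty set containing only paired agents or only unpaired agents. Put $b_R=d^{-2}$ in the first case and $b_R=1/n$ in the second. Given a constant $C_1$, call $(x,y)$ \emph{$(K,R)$-typical} if
\[
n\rho^2\le C_1K\qquad\text{and}\qquad
\frac1{|R|}\sum_{i\in R}\chi_i\le C_1\Big(\frac{K}{\sqrt{n|R|}}+b_R\Big).
\]

\begin{lemma}\label{second}
There is a constant $C_1$, depending only on $q$, such that the following holds. If $K/\ell$ is a fixed number in $(0,1]$, then the sum of $\omega_T(x,y)$ over the $(x,y)\in\Omega^2$ that are not $(K,R)$-typical is at most $e^{2\ell-K+o(\ell)}$, uniformly in $T$ and $R$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{second}:}
We first estimate covariances, and then treat three ranges of $\rho$. The ranges are separated by a small constant $\delta=\delta(q)\le\min(q,1-q)/4$, chosen in Step 2.

\emph{Step 1: covariances.}
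Let $f$ indicate that at least $t$ of $d$ bits equal one. Expand functions of $d$ independent Bernoulli$(\hq)$ bits in the orthonormal basis of products of standardized bits. If $f_1$ is applied to the values of $x$ at $d$ independent draws, and $f_2$ to the values of $y$ at the same draws, their covariance is $\sum_{A\ne\emptyset}\hat f_1(A)\hat f_2(A)\rho^{|A|}$. Write $\hq(1-\hq)\,r(\rho)$ for this covariance when $f_1=f_2=f$.

The squared coefficients of $f$ with $A\ne\emptyset$ sum to $a_s(1-a_s)\to q(1-q)$. Those with $|A|=1$ sum to $d\hq(1-\hq)\kappa_s^2\to\varphi(z)^2$. Let $\theta=\varphi(z)^2/(q(1-q))$. This is the squared correlation between a standard normal variable and the indicator that it is below $z$, so $\theta<1$. Thus
\begin{equation}\label{contract}
|r(\rho)|\le\big(\theta+(1-\theta)|\rho|+o(1)\big)|\rho|.
\end{equation}
A paired agent's best response is $f$ with one bit held fixed, which is within $O(d^{-1/4})$ of $f$ in $L^2$. So for every agent, the covariance $\gamma_i$ of $B_i(x)$ and $B_i(y)$ satisfies
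\begin{equation}\label{cov}
\gamma_i=\hq(1-\hq)\,r(\rho)+O(d^{-1/4}|\rho|+d^2/n).
\end{equation}
Also,
\begin{equation}\label{joint}
\Pr(E_i(x)\cap E_i(y))=w_i(x)w_i(y)+(2x_i-1)(2y_i-1)\gamma_i.
\end{equation}

\emph{Step 2: $|\rho|\ge1-\delta$.}
If $\rho\ge1-\delta$, put $y'=y$ and $t'=t$. Since $\rho\ge-\min(\hq,1-\hq)/\max(\hq,1-\hq)$, for small $\delta$ the case $\rho\le-1+\delta$ arises only if $q=1/2$. In that case put $y'=1-y$ and $t'=d-t+1\in\{t,t+1\}$. In both cases $x$ and $y'$ differ on a set $\Delta$ of size $k\le\delta n$. The event $E_i(y)$ says that $y'_i=1$ if and only if at least $t'$ of $i$'s friends adopt under $y'$.

Let $\lambda=dk/n$, and take an agent $i$ whose unit does not meet $\Delta$. We claim that
\begin{equation}\label{noise}
\Pr\big(E_i(x)\,\triangle\,E_i(y)\big)\ge c\min(\lambda,\sqrt\lambda)/\sqrt d,
\end{equation}
with $c$ independent of $\delta$ once $\delta$ is small. Among $i$'s friends in $\Delta$, let $J_1$ have $x_j=1$ and $J_0$ have $x_j=0$. Put $G=J_1-J_0+t'-t$. Exactly one of the two events occurs when $i$'s number of adopting friends under $x$ reaches one of $t$ and $t+G$ but not the other. Condition on $(J_0,J_1)$, and suppose that each is within $\sqrt d$ of its mean. The number of adopting friends is then a shifted hypergeometric variable with mean $t+O(\sqrt d)$ and variance of order $d$. By (F1), the conditional probability of the symmetric difference is at least $c\min(|G|,\sqrt d)/\sqrt d$.

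If $\lambda<1$, then $J_0+J_1$ equals $0$ with probability at least $c$, and equals $1$ with probability at least $c\lambda$. We have $|G|=1$ on the first event if $t'=t+1$, and on the second if $t'=t$. If $\lambda\ge1$, then under independent draws $G$ has variance at least $\lambda/3$, and $\E G^4\le C(\E G^2)^2$. By the Paley--Zygmund inequality, $|G|\ge c\sqrt\lambda$ with probability at least an absolute constant, and the same holds for the actual draws. The requirement on $(J_0,J_1)$ fails with probability $O(\delta)$, by Chebyshev's inequality. This proves \eqref{noise}.

Any two events satisfy
\[
\Pr(E\cap E')^2\le\Pr(E)\Pr(E')\big(1-\Pr(E\setminus E')\big)\big(1-\Pr(E'\setminus E)\big)\le\Pr(E)\Pr(E')\,e^{-\Pr(E\triangle E')}.
\]
Use this for $i\in T$, and use $w_i(x)w_i(y)\le(1-c)\sqrt{w_i(x)w_i(y)}$ for $i\notin T$. At least $n-2k$ agents satisfy \eqref{noise}, so
\[
\omega_T(x,y)\le\frac{w(x)+w(y)}2\,\exp\Big(-ck\min\big(\sqrt d,\sqrt{n/k}\,\big)\Big),
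\]
where the exponential is one if $k=0$. Given $k$ and one of the profiles, there are at most $2\binom nk$ choices of the other, and $\binom nk\le(en/k)^k$. Since $\log n=o(\sqrt d)$, we can fix $\delta$ so small that $\binom nk$ times the exponential is at most one for all $k\le\delta n$. This range therefore contributes at most $2(n+1)w(\Omega)=e^{\ell+o(\ell)}$.

\emph{Step 3: $\delta<|\rho|<1-\delta$.}
Fix $\rho$. Let $P_i$ be the joint distribution of the values of $f$ under $x$ and under $y$, using the same independent draws if $i\in T$ and separate ones if $i\notin T$. Agent $i$'s factor in $\omega_T$ is at most $P_i(x_i,y_i)+o(1)$. These upper bounds define a product measure on pairs of profiles, with total mass $e^{o(n)}$. After normalization, $\sum_i\xi_i(x)\xi_i(y)$ has mean $|T|r(\rho)+o(n)$. By \eqref{contract}, this differs from $n\rho$ by at least $cn$. By (F2), the contribution of this value of $\rho$ is at most $e^{-cn}$.

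\emph{Step 4: $|\rho|\le\delta$.}
Fix $\rho$. Each of the four values of $(x_j,y_j)$ is taken by at least $cn$ agents. The factors of $\omega_T$ belonging to a unit $U$, and the $\chi_i$ with $i\in U$, depend only on $(x_U,y_U)$. As in \eqref{product}, sum a unit's weights to obtain its mass, and normalize to obtain a distribution $\tilde\nu$ on pairs of profiles under which units are independent.

We compute the masses as in Lemma \ref{mass}. Let $X$ and $Y$ count the adopters under $x$ and under $y$ among the same $d-1$ independent draws, and let $\beta=\Pr(X=Y=t-1)$. Given the values of $x$ at the draws, $Y$ is a sum of independent Bernoulli variables with variance of order $d$. So $\beta=O(1/d)$ by (F1). For an unpaired agent in $T$, decomposing over the four values of $(x_i,y_i)$ shows that the mass $W$ satisfies
\[
1=(1-p)W+p\Big(\E\big[(1+\one\{X=t-1\})(1+\one\{Y=t-1\})\big]+O(d^2/n)\Big).
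\]
The expectation is $1+2\kappa_s+\beta$, so $W=1-2p\kappa_s+O(1/n)$. By Lemma \ref{mass} the same formula holds for an unpaired agent outside $T$.

For a pair, the mass is, up to $O(d^2/n)$, the expected product of the numbers of solutions under $x$ and under $y$. Here a member of $T$ uses the same draws for both, and a non-member uses separate draws. The expectation is $1+2\kappa_s^2$ plus a product of two factors, each equal to $\beta$ or $\kappa_s^2$. So a pair has mass $1+2\kappa_s^2+O(d^{-2})$, whatever $T$ is.

The product of all the masses is thus $e^{2\ell+o(\ell)}$. Moreover, for $i\in R$, multiplying the weights by $1+\chi_i$ amounts to moving $i$ into $T$. Hence
\begin{equation}\label{meanchi}
\E_{\tilde\nu}\,\chi_i=O(b_R)\qquad\text{for }i\in R.
\end{equation}

Next we find the mean of $\xi_i(x)\xi_i(y)$ under $\tilde\nu$. Expand the weight of $i$'s unit $U$ by \eqref{joint}. The term containing no $\gamma_j$ contributes $O(e_i^2)$. In the other terms, replace each $\gamma_j$ by $\hq(1-\hq)r(\rho)$, and each $w_j$ by the Bernoulli$(\hq)$ probability of $j$'s action. By \eqref{contract} and \eqref{cov}, the error is $o(|\rho|)+O(d^2/n)$. These terms then sum to
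\[
\E\Big[\xi_i(x)\xi_i(y)\Big(\prod_{j\in U\cap T}\big(1+r(\rho)\xi_j(x)\xi_j(y)\big)-1\Big)\Big]=r(\rho)\one\{i\in T\},
\]
where the expectation is over independent Bernoulli$(\hq)$ actions. Each mass is $1+o(1)$. Summing over $i$, and using \eqref{contract} and Lemma \ref{size},
\begin{equation}\label{meanrho}
\Big|\E_{\tilde\nu}\sum_i\xi_i(x)\xi_i(y)\Big|\le(1-c)\,n|\rho|+O(M/d+d^2).
\end{equation}
The last term is $o(\sqrt{nK})$.

Let $C_0=C_0(q)\ge1$ be large. If $n\rho^2>C_0K$, then by \eqref{meanrho} and (F2), the $\tilde\nu$-probability that $\sum_i\xi_i(x)\xi_i(y)=n\rho$ is at most $2e^{-cn\rho^2}\le2e^{-K}$. If $n\rho^2\le C_0K$, then \eqref{contract}--\eqref{joint} give $|\chi_i|\le C\sqrt{K/n}$. Apply (F2) to the at most $|R|$ units that meet $R$, and use \eqref{meanchi}. For a large enough $C_1\ge C_0$, the second condition of typicality fails with $\tilde\nu$-probability at most $2e^{-K}$. In either case this value of $\rho$ contributes at most $e^{2\ell-K+o(\ell)}$.

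The overlap takes at most $n+1=e^{o(\ell)}$ values, and $K\le\ell$, so Steps 2--4 prove the lemma.\eproof

The next lemma says that one agent is very unlikely to eliminate much more than her expected share of the candidates, provided that these are nearly uncorrelated.

\begin{lemma}\label{onerow}
Let $\mu$ be a distribution on $\Omega$ with $\E_{\mu\otimes\mu}|\rho|\le C/\sqrt d$. For any agent $i$, the variable $V=\sum_x\mu(x)\one_{E_i(x)}/w_i(x)$ satisfies $\Pr(V<1/2)\le e^{-c\sqrt d}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{onerow}:}
Let $D_x$ be the distance from $i$'s number of adopting friends under $x$ to the nearest number at which her best response would not be $x_i$. Let $\psi_x=\min(1,D_x/(\zeta\sqrt d))$ and $V'=\sum_x\mu(x)\psi_x/w_i(x)$. Then $V'\le V$. By (F1), we can fix $\zeta=\zeta(q)>0$ so that $\E V'\ge3/4$.

Reveal $i$'s random friends one at a time, and consider the Doob martingale of $V'$. Given the earlier friends, the conditional expectation of $\psi_x$ depends on the next friend $j$ only through $x_j$. Its two values differ by at most $1/(\zeta\sqrt d)$. Indeed, interchanging two candidates for the next friend couples the final friend sets so that they differ in at most one member. So the martingale increment is $F(j)$ minus its conditional mean, where
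\[
F(j)=\sum_x\mu(x)u(x)\xi_j(x),\qquad |u(x)|\le C/\sqrt d,
\]
and $u$ is determined by the earlier friends. The increment is at most $C/\sqrt d$ in absolute value. Since $j$ is uniform on at least $n/2$ agents, its conditional variance is at most
\[
\frac2n\sum_{j\in N}F(j)^2=2\,\E_{\mu\otimes\mu}\big[u(x)u(y)\rho(x,y)\big]\le Cd^{-3/2}.
\]
There are at most $d$ increments. Apply (F4) with $a=1/4$ and with $b$ and $v$ of order $d^{-1/2}$.\eproof

\begin{lemma}\label{boost}
Fix $\eta\in(0,1/4]$, and let $\Omega'$ be as in Lemma \ref{size}. With probability at least $1-e^{-c'\sqrt d}$, the set $\Omega'$ contains at least $e^{-\eta\ell}w(\Omega')$ conventions. Here $c'>0$ depends only on $q$, $\varepsilon$ and $\eta$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{boost}:}
Reveal the friends of the paired agents in a uniformly random order, and then those of the unpaired agents in a uniformly random order. The orders are independent of the network. Let $T_m$ be the first $m$ agents, and let $R_m$ be the set from which the next agent is drawn. Both $|R_m|$ and $b_{R_m}$ are nonrandom, and
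\begin{equation}\label{sums}
\sum_{m<n}\frac1{\sqrt{n|R_m|}}\le4,\qquad \sum_{m<n}b_{R_m}\le\frac{2M}{d^2}+1=o(\ell).
\end{equation}
Define
\[
Z_m=\sum_{x\in\Omega'}\ \prod_{i\in T_m}\one_{E_i(x)}\prod_{i\notin T_m}w_i(x).
\]
Then $Z_0=w(\Omega')$, and $Z_n$ is the number of conventions in $\Omega'$. When $Z_m>0$, let $\mu_m$ be the distribution proportional to the summands, and let $V_m=Z_{m+1}/Z_m$. Conditional on the first $m$ steps,
\begin{equation}\label{variance}
\E V_m=1,\qquad \mathrm{Var}\,V_m=\E_{\mu_m\otimes\mu_m}\frac1{|R_m|}\sum_{i\in R_m}\chi_i .
\end{equation}

Divide the steps into $H$ consecutive stages, each contributing at most $1/(64C_1)$ to the first sum in \eqref{sums}. Every term is at most $n^{-1/2}$, so $H$ can be taken to depend only on $q$. Number the stages $0,\ldots,H-1$, and in stage $k$ put $K=2^{k-H}\eta\ell$. Say that the stage \emph{fails} if $Z_m\ge e^{-K}Z_0$ at its start and $Z_m<e^{-2K}Z_0$ at its end. If no stage fails, then $Z_n\ge e^{-\eta\ell}Z_0$. So it suffices to bound the probability that one stage fails.

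Let $A_m$ be the sum of those terms in the expansion of $Z_m^2$ for which $(x,y)$ is not $(8K,R_m)$-typical. Given the orders, the term for $(x,y)$ has expectation $\omega_{T_m}(x,y)$. Since $8K\le\ell$, Lemma \ref{second} gives $\E A_m\le e^{-8K+o(\ell)}Z_0^2$. By Markov's inequality, except with probability $e^{-K}$,
\begin{equation}\label{atyp}
A_m\le e^{-6K}Z_0^2
\end{equation}
holds at every step of the stage.

Call step $m$ \emph{regular} if \eqref{atyp} holds and $Z_m\ge e^{-2K}Z_0$. This is determined before the next agent is drawn. At a regular step, $\mu_m\otimes\mu_m$ gives probability at most $e^{-2K}$ to the pairs that are not typical. So $\E_{\mu_m\otimes\mu_m}|\rho|\le\sqrt{C_1\ell/n}+e^{-2K}\le C/\sqrt d$. By Lemma \ref{onerow}, the probability that some regular step has $V_m<1/2$ is at most $ne^{-c\sqrt d}$. Also, since $|\chi_i|\le C$, at a regular step the variance in \eqref{variance} is at most
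\[
v_m=C_1\Big(\frac{8K}{\sqrt{n|R_m|}}+b_{R_m}\Big)+Ce^{-2K}.
\]
Over the stage, the $v_m$ sum to at most $K/8+o(\ell)\le K/4$.

For $v\ge1/2$ we have $1/v\le1-(v-1)+2(v-1)^2$, and the right side is positive for all $v$. Hence at a regular step, conditional on the past,
\[
\E\big[V_m^{-1}\one\{V_m\ge1/2\}\big]\le1+2v_m\le e^{2v_m}.
\]
Multiply the factors $V_m^{-1}\one\{V_m\ge1/2\}e^{-2v_m}$, read as zero when $V_m<1/2$, from the start of the stage. Stop just before the first irregular step, or at the end of the stage. The product has expectation at most one.

Suppose that the stage fails, that \eqref{atyp} holds throughout, and that every regular step has $V_m\ge1/2$. At the stopping time $Z_m$ has then fallen by a factor of more than $e^{K}$, so the product exceeds $e^{K/2}$. This has probability at most $e^{-K/2}$. In all, the stage fails with probability at most $e^{-K}+ne^{-c\sqrt d}+e^{-K/2}$. The lemma follows because $K\ge2^{-H}\eta\,c\varepsilon\sqrt d$ and $\log n=o(\sqrt d)$.\eproof

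We can now prove the second part of the theorem. If $k=o(\sqrt d/\log n)$, there are at most $(2n)^k=e^{o(\sqrt d)}$ ways to choose $k$ agents and their actions. By Lemma \ref{boost} and a union bound, with high probability each choice extends to a convention. The case $k=2$, which is allowed by \eqref{range}, shows that every atom is a single agent. Finally, Lemma \ref{boost} with $\Omega'=\Omega$ and arbitrarily small $\eta$ gives at least $e^{(1-o(1))\ell}$ conventions. Lemma \ref{first} and Markov's inequality give at most $e^{(1+o(1))\ell}$.\eproof

\noindent{\bf Proof of Corollary \ref{tilt}:}
Write $(1+h)^{\mathrm{mut}(g)}=\sum_Fh^{|F|}$, where $F$ runs over the sets of mutual pairs of $g$. So we can first draw $F$, and then draw $g$ uniformly among the networks in which all pairs of $F$ are mutual. If $f_i$ pairs of $F$ contain $i$, the probability of $F$ is proportional to
\[
h^{|F|}\prod_i\frac{d(d-1)\cdots(d-f_i+1)}{(n-1)(n-2)\cdots(n-f_i)}\ \le\ \Big(\frac{hd^2}{(n-1)^2}\Big)^{|F|},
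\]
with equality when the pairs are disjoint. The right side is proportional to the distribution that includes each pair independently with odds $hd^2/(n-1)^2$. Under that distribution, two included pairs meet with probability $O(h^2d^4/n)=o(1)$. The two distributions are therefore within $o(1)$ in total variation. So with high probability the pairs of $F$ are disjoint, and $|F|=hd^2/2+o(hd^2+M^*)$. Theorem \ref{main} holds along every sequence $M(n)$ in its two ranges, and hence uniformly on them. Apply it conditionally on $F$, with $\varepsilon/2$ in place of $\varepsilon$.\eproof

\noindent{\bf Proof of Proposition \ref{robust}:}
A robust convention for $Q$ is a convention for $q$ in which no adopter has exactly $t$ adopting friends. Classes (a) and (b) in the proof of Lemma \ref{first} still contribute $o(1)$. In class (c), the extra requirement lowers each adopter's weight by at least $c/\sqrt d$, by (F1). Each unit then has mass at most $1+O(1/d)-c/\sqrt d$, and there are at least $n/2$ units. So this class contributes at most $n\exp(-cn/\sqrt d)=o(1)$.\eproof

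\end{document}
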